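# Sharp limits of a parallel algorithm for monotone operators and pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhu, Yao and Hamdi compute the minimum-norm element of $F(S)\cap(A+B)^{-1}0$ by a parallel algorithm, assuming that $S$ is a strict pseudo-contraction and that $A$ is inverse strongly monotone. We determine what each assumption is worth when $I-S$ and $A$ are monotone and Lipschitz. Over all parameter sequences, the best residual order that this algorithm can guarantee simultaneously for all $n$ is $n^{-1/2}$ under both assumptions and $n^{-1/4}$ under either one alone. In these cases, suitable parameters also give strong convergence. If both assumptions are dropped, there is a problem in the plane on which the algorithm fails for every choice of parameters. For unconstrained affine problems, a family of randomly switched power-law parameters restores convergence in mean square exactly when the switching is neither too slow nor too fast.

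*Keywords:* Maximal monotone operator, pseudo-contraction, parallel algorithm, minimum-norm solution, lower bound.

*2020 MSC:* 47H05, 47H09, 47J25, 65J15.

## 1. Introduction

### 1.1. Problem statement

Let $\mathcal C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$. Consider a Lipschitz pseudo-contraction $S:\mathcal C\to\mathcal C$, a Lipschitz monotone mapping $A:\mathcal C\to\mathcal H$, and a maximal monotone operator $B$ with $dom(B)\subset\mathcal C$. Write $F(S)$ for the fixed point set of $S$ and $J^B_\mu=(I+\mu B)^{-1}$. We assume that
$$\Omega=F(S)\cap(A+B)^{-1}0\ne\emptyset$$
and seek the minimum-norm element $x^\dagger$ of $\Omega$. The accuracy of a point $u\in\mathcal C$ is measured by the residual
$$r(u)=\|u-Su\|+\|u-J^B_1(u-Au)\|,$$
which vanishes exactly on $\Omega$.

### 1.2. Existing results

**Iteration 1.** (Mann's iteration) Start from $u_0\in\mathcal C$ and set
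$$u_{n+1}=u_n-h_n(u_n-Su_n).\tag{1.1}$$

For a strict pseudo-contraction with a fixed point, suitable steps give weak convergence [8]. Chidume and Mutangadura [4] showed by a planar example that (1.1) can fail for a Lipschitz pseudo-contraction.

**Iteration 2.** (Bruck's iteration [1]) Suppose $0\in\mathcal C$, start from $u_0\in\mathcal C$ and set
$$u_{n+1}=(1-c_n)u_n-h_n(u_n-Su_n).\tag{1.2}$$

The regularizing term removes this failure: with suitable parameters, (1.2) converges strongly for every Lipschitz pseudo-contraction with a fixed point [1, 5]. Rates were studied under the name of anchoring in [9], and the residual bound $O(n^{-1/2})$ is now known for a single monotone Lipschitz problem [2, 3, 11]. For a nonexpansive mapping it improves to $O(n^{-1})$ [10]. Applied to a sum of two operators, these results control only the sum, whose terms may cancel.

**Iteration 3.** (Zhu, Yao and Hamdi's iteration [15]) Start from $u_0\in\mathcal C$ and set
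$$u_{n+1}=\sigma_nu_n+\varsigma_nSu_n+\delta_nJ^B_{\mu_n}\big((1-\xi_n)u_n-\mu_nAu_n\big).\tag{1.3}$$

This is a parallel counterpart of the method of Takahashi, Takahashi and Toyoda [12]. The strong convergence theorem in [15] assumes that $S$ is strict and that $A$ is inverse strongly monotone. It gives no rate.

### 1.3. Rate problem

Iteration (1.3) contains the same regularizing term as (1.2), so one might expect both assumptions to be removable. The following example shows that they cannot be removed together.

**Example 1.1.** On the wedge $\{x\in\mathbb R^2:0\le x_2\le x_1/2\}$, consider the two fields
$$x\mapsto\tfrac12\Big(\frac{x_2}{x_1}-\tau\Big)(-x_2,x_1),\qquad\tau\in\{0,\tfrac12\}.$$
Both are monotone and Lipschitz. Each vanishes on one edge, so their only common zero is the vertex. Both are tangent to the circles about the vertex, so neither pushes a point towards it. After a translation, they give a problem on which (1.3) fails for all parameters (Theorem 4.4).

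Either assumption alone turns out to be sufficient, at a cost that can be determined. Normalize $I-S$ and $A$ to be $1$-Lipschitz. Let $\beta,\alpha\in[0,1/2]$ be their respective constants of inverse strong monotonicity, where $0$ means plain monotonicity. Put
$$\Phi_n=\frac1{\sqrt{(1+\alpha\sqrt n)(1+\beta\sqrt n)}}.\tag{1.4}$$
We give parameters for which the normalized residual is at most a constant times $\Phi_n$ for all $n$ (Theorem 3.2). For every parameter sequence, the worst-case normalized residual is at least a constant times $\Phi_n$ for infinitely many $n$ (Theorem 4.5). Both constants are absolute. The optimal worst-case orders of (1.3) are therefore as follows.

| | $A$ inverse strongly monotone | $A$ monotone |
|---|---|---|
| $S$ a strict pseudo-contraction | $n^{-1/2}$ | $n^{-1/4}$ |
| $S$ a pseudo-contraction | $n^{-1/4}$ | no convergence |

Up to a logarithm, the lower bound holds on one fixed problem in $\ell^2$, so it also applies to adaptive parameters and line searches (Corollary 4.6). Section 5 shows that no unconstrained affine problem can play the role of Example 1.1.

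*Remark 1.2.* The lower bounds concern iteration (1.3) with arbitrary weights, including weights that use the two branches in turn. They do not cover methods that make a second evaluation at an auxiliary point, such as those of Ishikawa [6] and Tseng [13].

## 2. Preliminaries

### 2.1. Notations

We write $G=I-S$ throughout.

• For $\gamma\in[0,1/2]$, a mapping $W:\mathcal C\to\mathcal H$ belongs to $\mathcal M(\gamma)$ if, for all $x,y\in\mathcal C$,
$$\|Wx-Wy\|\le\|x-y\|,\qquad\langle Wx-Wy,x-y\rangle\ge\gamma\|Wx-Wy\|^2.$$

• The class $\mathcal P(\alpha,\beta)$ consists of the problems of Section 1.1 with $A\in\mathcal M(\alpha)$ and $G\in\mathcal M(\beta)$.

*Remark 2.1.* For $G$, the second inequality says that $S$ is a $\kappa$-strict pseudo-contraction with $\kappa=1-2\beta$, or a pseudo-contraction if $\beta=0$. The Lipschitz constant $1$ is a normalization. If $G$ and $A$ are $L$-Lipschitz with $L\ge1$, divide $G$, $A$ and $B$ by $L$. The set $\Omega$ is unchanged, and a run of (1.3) for the new data is a run for the old data with other parameters. In this way, every problem in [15] falls into a class with $\alpha,\beta>0$.

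• A parameter sequence is *admissible* if, for all $n$,
$$\sigma_n,\varsigma_n,\delta_n\ge0,\qquad\sigma_n+\varsigma_n+\delta_n=1,\qquad0\le\xi_n<1,\qquad\mu_n>0.$$
No regularity is required, and $\mu_n$ may be unbounded. We put $c_n=\delta_n\xi_n$.

• We put $R=\|x^\dagger\|+\|u_0-x^\dagger\|$. For a given parameter sequence, $E_n$ is the supremum of $r(u_n)/R$ over all problems in $\mathcal P(\alpha,\beta)$ and all $u_0\in\mathcal C$ with $R>0$.

### 2.2. Lemmas

The first lemma is the usual Minty argument. We prove it because $A$ is defined only on $\mathcal C$.

**Lemma 2.2.** *For a problem in $\mathcal P(0,0)$, the following hold.*

(i) *The set $\Omega$ is closed and convex.*

(ii) *If $u_n\in\mathcal C$, $u_n\rightharpoonup p$ and $r(u_n)\to0$, then $p\in\Omega$.*

(iii) *If $u\in\mathcal C$ and $z\in By$, then $r(u)\le\|Gu\|+2\|u-y\|+\|Au+z\|$.*

*Proof.* We claim that $p\in\mathcal C$ belongs to $\Omega$ if and only if
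$$\langle Gx,x-p\rangle\ge0\quad(x\in\mathcal C),\qquad\langle Ax+z,x-p\rangle\ge0\quad(z\in Bx).\tag{2.1}$$
Necessity follows from monotonicity. Conversely, taking $x=p-\frac12Gp$ in the first inequality gives $0\le-\frac14\|Gp\|^2$. Taking $x=J^B_{1/2}(p-\frac12Ap)$ and $z=2(p-x)-Ap$ in the second gives $0\le-\|x-p\|^2$. This proves the claim and (i).

For (ii), put $y_n=J^B_1(u_n-Au_n)$. Then $y_n\rightharpoonup p$, and the element $u_n-y_n+Ay_n-Au_n$ of $(A+B)y_n$ tends to zero. Also $Gu_n\to0$. Passing to the limit in the monotonicity inequalities gives (2.1).

Part (iii) follows from $y=J^B_1(y+z)$ and the nonexpansiveness of $J^B_1$. □

**Lemma 2.3** (see [14]). *Let real sequences satisfy $a_{n+1}\le(1-\lambda_n)a_n+\lambda_nb_n$ for all large $n$, where $\lambda_n\in(0,1)$ and $\sum_n\lambda_n=\infty$. Then $\limsup a_n\le\limsup b_n$.*

## 3. Algorithm and Convergence

Fix $\alpha,\beta\in[0,1/2]$. The numerical constants below have not been optimized.

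**Algorithm 3.1.** *Put*
$$t_n=(n+10^6)^{-1/2},\qquad\alpha_n=\max\{\alpha,t_n\},\qquad\beta_n=\max\{\beta,t_n\},\qquad h_n=\tfrac1{16}\min\{\alpha_n,\beta_n\}.$$
*Run (1.3) with*
$$\varsigma_n=h_n,\qquad\mu_n=\frac{\alpha_n}4,\qquad\delta_n=\frac{h_n}{\mu_n},\qquad\xi_n=\frac{4t_n^2}{\delta_n},\qquad\sigma_n=1-\varsigma_n-\delta_n.$$

**Theorem 3.2.** *There is an absolute constant $K$ such that, for every problem in $\mathcal P(\alpha,\beta)$ and every $u_0\in\mathcal C$, Algorithm 3.1 satisfies*
$$r(u_n)\le KR\,\Phi_n,\qquad\forall n\ge0.$$
*If $\alpha+\beta>0$, then $u_n$ converges strongly to $x^\dagger$.*

*Proof.* We have $c_n=4t_n^2$. Put $\varepsilon_n=c_n/h_n$, so that $\xi_n=\mu_n\varepsilon_n$. The definitions give
$$\delta_n\le\tfrac14,\qquad\varepsilon_n\le64t_n,\qquad\xi_n\le8t_n\le0.008,\qquad(1-t_n^2)\varepsilon_n\le\varepsilon_{n+1}\le\varepsilon_n.\tag{3.1}$$
In particular, the parameters are admissible. For $x,y\in\mathcal C$, we have
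$$\begin{aligned}\alpha_n\|Ax-Ay\|^2&\le\langle Ax-Ay,x-y\rangle+\tfrac{\varepsilon_n}{64}\|x-y\|^2,\\ \beta_n\|Gx-Gy\|^2&\le\langle Gx-Gy,x-y\rangle+\tfrac{\varepsilon_n}{64}\|x-y\|^2.\end{aligned}\tag{3.2}$$
Indeed, if $\alpha\ge t_n$, the first line follows from inverse strong monotonicity. Otherwise $\alpha_n=t_n=\varepsilon_n/64$, and it follows from monotonicity and the Lipschitz bound. The second line is proved in the same way.

Put $p=x^\dagger$ and
$$d_n=u_n-p,\qquad y_n=J^B_{\mu_n}((1-\xi_n)u_n-\mu_nAu_n),\qquad w_n=\frac{u_n-y_n}{\mu_n},\qquad v_n=Gu_n+w_n.$$
Then
$$u_{n+1}=u_n-h_nv_n,\qquad z_n:=w_n-Au_n-\varepsilon_nu_n\in By_n.$$
We omit the index $n$ except on $\alpha_n$ and $\beta_n$.

**Step 1. Boundedness.** Since $-Ap\in Bp$, the monotonicity of $B$ gives
$$\langle w-(Au-Ap)-\varepsilon u,\ d-\mu w\rangle\ge0.$$
Moreover,
$$\mu\langle Au-Ap+\varepsilon u,w\rangle\le\tfrac\mu4\|w\|^2+2\mu\|Au-Ap\|^2+4\xi\varepsilon(\|d\|^2+\|p\|^2).$$
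Combine these with (3.2), using $Gp=0$, $2\mu\le\alpha_n$ and $\frac1{32}+4\xi\le\frac12$. We obtain
$$\langle v,d\rangle\ge\beta_n\|Gu\|^2+\tfrac34\mu\|w\|^2+\varepsilon\big(\tfrac12\|d\|^2+\langle p,d\rangle-4\xi\|p\|^2\big).\tag{3.3}$$
Since $h\le\beta_n$ and $h\le\mu/4$, we have $h^2\|v\|^2\le2h(\beta_n\|Gu\|^2+\frac34\mu\|w\|^2)$. Expanding $\|d-hv\|^2$ therefore gives
$$\|d_{n+1}\|^2\le(1-c)\|d\|^2+c\big(8\xi\|p\|^2-2\langle p,d\rangle\big).\tag{3.4}$$
The right side is at most $(1-c/2)\|d\|^2+3c\|p\|^2$. By induction $\|d_n\|^2\le6R^2$. Hence $\|Gu_n\|\le\|d_n\|\le3R$ and $\|u_n\|\le4R$.

**Step 2. The size of $v_n$.** As in the analysis of anchored iterations [10, 11], we compare consecutive steps. Let $\Delta$ denote the value at $n+1$ minus the value at $n$; thus $\Delta A=Au_{n+1}-Au_n$. Put $e=\Delta(\varepsilon u)$. By (3.1),
$$e=-cv+f,\qquad f=(\varepsilon_{n+1}-\varepsilon_n)u_{n+1},\qquad\|f\|\le c\varepsilon R.$$
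Put $\vartheta=\mu_n/\mu_{n+1}-1\in[0,t^2]$ and $\delta'=h_n/\mu_{n+1}\in[\delta,1/2]$. Then
$$\Delta y=-\mu_{n+1}(\delta'v+\Delta z+g),\qquad g=\Delta A+e-\vartheta w.$$
From $\langle\Delta z,\Delta y\rangle\ge0$ we get
$$2\langle v,\Delta z\rangle\le\frac{\|g\|^2-\|\Delta z\|^2}{\delta'}\le\frac{\|g\|^2}\delta-2\|\Delta z\|^2.$$
Also $\Delta v=\Delta z+\Delta G+\Delta A+e$, so
$$\|\Delta v\|^2\le2\|\Delta z\|^2+6\big(\|\Delta G\|^2+\|\Delta A\|^2+\|e\|^2\big).$$
Since $6\le2/\delta$, it follows that
$$\begin{aligned}\|v_{n+1}\|^2\le{}&\|v\|^2+2\langle v,\Delta G+\Delta A+e\rangle+6\|\Delta G\|^2\\&+\frac5\delta\big(\|\Delta A\|^2+\|e\|^2+\vartheta^2\|w\|^2\big).\end{aligned}\tag{3.5}$$

We estimate the terms in turn. Applying (3.2) with $\Delta u=-hv$ gives
$$2\langle v,\Delta G+\Delta A\rangle\le-32\|\Delta G\|^2-\frac8\delta\|\Delta A\|^2+\frac c{16}\|v\|^2.$$
The formula for $e$ gives
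$$2\langle v,e\rangle\le-\tfrac32c\|v\|^2+2c\varepsilon^2R^2,\qquad\frac5\delta\|e\|^2\le10\xi c\,(\|v\|^2+\varepsilon^2R^2).$$
If $\vartheta\ne0$, then $\alpha<t$, so $\delta=1/4$ and $\varepsilon=64t$. In that case, $\|w\|\le\|v\|+3R$ gives
$$\frac5\delta\vartheta^2\|w\|^2\le5ct^2(2\|v\|^2+18R^2)\le0.03\,c\,(\|v\|^2+\varepsilon^2R^2).$$
Substitution into (3.5) yields
$$\|v_{n+1}\|^2\le(1-c)\|v\|^2+3c\varepsilon^2R^2.$$
By (3.1), $\varepsilon_{n+1}^2\ge(1-c/2)\varepsilon^2$. Thus the bound
$$\|v_n\|^2\le K_1\varepsilon_n^2R^2\tag{3.6}$$
passes from $n$ to $n+1$ whenever $K_1\ge6$. At $n=0$, nonexpansiveness of the resolvent gives $\|y_0-p\|\le3R$, so $\|v_0\|\le R+16R/t_0$. Since $\varepsilon_0\ge4t_0^2$, (3.6) holds for all $n$ with an absolute constant $K_1$.

**Step 3. The residual.** In this step all implied constants are absolute. By (3.3) and (3.6),
$$\beta_n\|Gu\|^2+\alpha_n\|w\|^2=O(\varepsilon R^2),\qquad\|Gu+w\|=O(\varepsilon R).$$
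The first estimate controls whichever of $Gu$ and $w$ has the larger coefficient, and the second then controls the other. Hence
$$\|Gu\|^2+\|w\|^2+\varepsilon^2R^2=O\Big(\frac{\varepsilon R^2}{\max\{\alpha_n,\beta_n\}}\Big)=O\Big(\frac{t^2R^2}{\alpha_n\beta_n}\Big)=O(R^2\Phi_n^2).$$
Lemma 2.2(iii) gives $r(u)\le\|Gu\|+(1+2\mu)\|w\|+4\varepsilon R$, which proves the residual bound.

**Step 4. Strong convergence.** If $\alpha+\beta>0$, then $r(u_n)\to0$. By Lemma 2.2(ii), every weak cluster point of $\{u_n\}$ lies in $\Omega$. Since $p=P_\Omega0$, we get $\liminf\langle p,d_n\rangle\ge0$. Lemma 2.3, applied to (3.4), gives $d_n\to0$. □

## 4. Examples and Lower Bounds

Fix an admissible parameter sequence. To each branch of (1.3) we attach an *effective time* $T_n$, defined by
$$T_0=0,\qquad T_{n+1}=(1-c_n)T_n+s_n,\qquad s_n=\begin{cases}\varsigma_n&\text{for the branch of }G,\\ \delta_n\min\{\mu_n,1\}&\text{for the branch of }A.\end{cases}$$
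We use two planar problems. A wedge shows that a small residual requires both effective times to be large. A rotation, the classical source of instability for explicit steps (compare [4]), limits how fast each can grow.

Let $0<\theta\le1/2$, $1/2\le k\le1$ and $\mathcal K=\{x\in\mathbb R^2:0\le x_2\le\theta x_1\}$. For $\tau\in\{0,\theta\}$ and $x\in\mathcal K\setminus\{0\}$, put
$$m=\frac{x_2}{x_1},\qquad\varphi=km+(1-k)\tau\in[0,\theta],\qquad W_\tau x=\tfrac12(x_2-\tau x_1)(-\varphi,1).$$
Set $W_\tau0=0$. Example 1.1 is the case $k=1$, $\theta=1/2$.

**Lemma 4.1.** *The mapping $W_\tau$ belongs to $\mathcal M(1-k)$ on $\mathcal K$, and $I-W_\tau$ maps $\mathcal K$ into itself.*

*Proof.* For a direction $d=(d_1,d_2)$, put $P=d_2-\tau d_1$ and $Q=d_2-md_1$. The derivative at $x\ne0$ satisfies
$$2W_\tau'd=\big(-\varphi P-k(m-\tau)Q,\ P\big).$$
Since $d_2-\varphi d_1=(1-k)P+kQ$ and $(m-\tau)d_1=P-Q$, we have
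$$\langle W_\tau'd,d\rangle=\tfrac12\big((1-k)P^2+kQ^2\big).$$
Since $\varphi$ and $|m-\tau|$ are at most $1/2$,
$$\|W_\tau'd\|^2\le\tfrac38P^2+\tfrac18kQ^2,\qquad P^2,Q^2\le\tfrac54\|d\|^2.$$
Thus $\|W_\tau'd\|\le\|d\|$ and $\langle W_\tau'd,d\rangle\ge(1-k)\|W_\tau'd\|^2$. Integration along segments, Jensen's inequality and continuity at $0$ prove the first assertion.

Next, $x-W_0x=(x_1+\varphi x_2/2,\ x_2/2)\in\mathcal K$. For $\tau=\theta$, put $g=(\theta x_1-x_2)/2\ge0$. The point $y=x-W_\theta x$ satisfies $y_2=x_2+g\ge0$ and $\theta y_1-y_2=g(1-\theta\varphi)\ge0$. □

Choose one of the two branches. Its *wedge problem* is defined as follows. Put $o=(2,0)$ and $\mathcal C=\mathcal K-o$, and let $B$ be the normal cone operator of $\mathcal C$, so that $J^B_\mu=P_{\mathcal C}$. The operator of the chosen branch is $u\mapsto W_\theta(u+o)$, and the other operator is $u\mapsto W_0(u+o)$. With $x=u+o$, Lemma 4.1 gives
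$$r(u)=\|W_0x\|+\|W_\theta x\|\ge\tfrac12\theta x_1.\tag{4.1}$$
In particular, $\Omega=\{-o\}$.

**Lemma 4.2.** *Put $V(x)=(x_1^2+kx_2^2)^{1/2}$, $\eta=(1-k)\theta^2$ and $\rho_n=\min\{1,V(u_n+o)\}$. In the wedge problem,*
$$\rho_n\ge\rho_0-\eta(T_n+2),\qquad\forall n\ge0,$$
*where $T_n$ is the effective time of the chosen branch.*

*Proof.* By induction, it suffices to prove
$$1-\rho_{n+1}\le(1-c_n)(1-\rho_n)+\eta(s_n+2c_n).\tag{4.2}$$
Omit the index $n$, put $x=u_n+o$, and regard $G$ and $A$ as functions of $x$. The next point is
$$x^+=\sigma x+\varsigma(x-Gx)+\delta y,\qquad y=P_{\mathcal K}(z-\mu Ax),\qquad z=(1-\xi)x+\xi o.$$
If $x=0$, then $x^+=co$ and (4.2) holds. Otherwise, define the linear functional
$$\ell(w)=\frac{x_1}{V(x)}\langle w,(1,km)\rangle.$$
The Cauchy–Schwarz inequality gives $\ell\le V$. Direct calculation gives
$$\ell(x)=V(x),\qquad\ell(o)\ge1,\qquad\ell(W_0x)=0,\qquad\ell(W_\theta x)=\frac{(1-k)\theta x_1(\theta x_1-x_2)}{2V(x)}\le\eta V(x).$$
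Since $\mathcal K$ is a convex cone,
$$\langle y,w\rangle\ge\langle z-\mu Ax,w\rangle,\qquad\forall w\in\mathcal K.\tag{4.3}$$
Taking $w=(1,km)$ gives $\ell(y)\ge\ell(z)-\mu\ell(Ax)$.

Suppose first that $G=W_\theta$ and $A=W_0$. Then
$$\ell(x-Gx)\ge\rho-\eta,\qquad\ell(y)\ge(1-\xi)\rho+\xi.$$
Hence $V(x^+)\ge\rho+c(1-\rho)-\eta\varsigma$, which implies (4.2).

Suppose next that $G=W_0$ and $A=W_\theta$. Then $\ell(x-Gx)\ge\rho$, and (4.2) will follow from
$$\ell(y)\ge(1-\xi)\rho+\xi-\eta\big(\min\{\mu,1\}+2\xi\big).\tag{4.4}$$
If $\mu\le1$ and $\xi\le1/2$, we use $\ell(y)\ge(1-\xi-\mu\eta)V(x)+\xi$. The coefficient of $V(x)$ is nonnegative, so (4.4) holds.

In the remaining case, take $w=(1,\varphi)$ in (4.3). This vector is orthogonal to $Ax$, and $\varphi-km=(1-k)\theta$. Since $y,z\in\mathcal K$,
$$(1+\eta)\langle y,(1,km)\rangle\ge\langle y,(1,\varphi)\rangle\ge\langle z,(1,\varphi)\rangle\ge\langle z,(1,km)\rangle.$$
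Thus $\ell(y)\ge(1-\eta)\ell(z)\ge(1-\xi)\rho+\xi-\eta$. Here $\min\{\mu,1\}+2\xi\ge1$, so (4.4) holds again. □

For $\gamma\in[0,1/2]$, the *rotation problem* of a chosen branch has $\mathcal C=\mathbb R^2=\mathbb C$, $B=0$ and $u_0=1$. The operator of the chosen branch is multiplication by $\gamma+i\sqrt{1-\gamma^2}$, which belongs to $\mathcal M(\gamma)$. The other operator is zero. Then $x^\dagger=0$, $R=1$ and $r(u)=|u|$.

**Lemma 4.3.** *If the iterates of the rotation problem are bounded, then the effective time of the chosen branch satisfies*
$$T_n<5(\gamma n+\sqrt n)\quad\text{for infinitely many }n.$$

*Proof.* Let $h_j$ be $\varsigma_j/(1-c_j)$ or $\delta_j\mu_j/(1-c_j)$, according to the branch. Then $h_j\ge s_j$, $s_j\le1$, and
$$|u_{j+1}|^2=(1-c_j)^2(1-2\gamma h_j+h_j^2)|u_j|^2.$$
Furthermore,
$$1-2\gamma h_j+h_j^2\ge(1-2\gamma^2)(1+s_j^2/2)\ge\exp(s_j^2/3-4\gamma^2).$$
In particular, no iterate is zero.

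Suppose that $T_j\ge5(\gamma j+\sqrt j)$ for all $j\ge N\ge1$. For these $j$, the recursion for $T_j$ gives
$$(1-c_j)^2=\frac{T_{j+1}^2}{T_j^2}\Big(1-\frac{s_j}{T_{j+1}}\Big)^2\ge\frac{T_{j+1}^2}{T_j^2}\exp\Big(-\frac{3s_j}{T_{j+1}}\Big).$$
Also
$$\frac{3s_j}{T_{j+1}}\le\frac{s_j^2}6+\frac{27}{2T_{j+1}^2}\le\frac{s_j^2}6+\frac{0.54}{j+1}.$$
Take logarithms, sum over $N\le j<n$, and use $T_n^2\ge n$. This yields
$$\log|u_n|^2\ge\frac16\sum_{j<n}s_j^2-4\gamma^2n+0.46\log n-O(1).$$
The left side is bounded above, so $\sum_{j<n}s_j^2\le24\gamma^2n$ for large $n$. But then $T_n\le\sum_{j<n}s_j\le\sqrt{24}\,\gamma n$, a contradiction. □

**Theorem 4.4.** *There is a problem in $\mathcal P(0,0)$ on $\mathbb R^2$, with a unique solution $x^\dagger$, such that for every $u_0\in\mathcal C$ and every admissible parameter sequence,*
$$\|u_n-x^\dagger\|\ge\min\{1,\|u_0-x^\dagger\|\},\qquad\forall n\ge0.$$

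*Proof.* Take a wedge problem with $k=1$ and $\theta=1/2$. Then $\eta=0$ and $V(u+o)=\|u-x^\dagger\|$. Apply Lemma 4.2. □

**Theorem 4.5.** *Let $\alpha,\beta\in[0,1/2]$. For every admissible parameter sequence,*
$$E_n\ge\Phi_n/72\quad\text{for infinitely many }n.$$
*This remains true if the supremum defining $E_n$ is restricted to problems on $\mathbb R^2$.*

*Proof.* Put $\gamma=\min\{\alpha,\beta\}$ and $\Gamma=\max\{\alpha,\beta\}$. Choose a branch whose constant is $\gamma$. Its rotation problem belongs to $\mathcal P(\alpha,\beta)$. If the iterates of that problem are unbounded, the assertion is immediate. Otherwise, Lemma 4.3 gives infinitely many $n$ for which
$$\theta_n:=\frac1{2\sqrt{1+\Gamma T_n}}\ge\frac{\Phi_n}{2\sqrt5}.\tag{4.5}$$

Fix such an $n$. Take the wedge problem of the same branch, with $k=1-\Gamma$, $0<\theta\le\theta_n$ and $u_0=0$. It belongs to $\mathcal P(\alpha,\beta)$ by Lemma 4.1. We have $R=4$, $\rho_0=1$ and
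$$\eta(T_n+2)\le\frac{\Gamma T_n+2\Gamma}{4(1+\Gamma T_n)}\le\frac14.$$
By Lemma 4.2, the point $x=u_n+o$ satisfies $V(x)\ge3/4$, and hence $x_1\ge1/2$. Now (4.1) gives
$$r(u_n)\ge\theta/4.\tag{4.6}$$
With $\theta=\theta_n$, we get $E_n\ge\theta_n/16\ge\Phi_n/72$. □

The problem used in this proof depends on $n$ and on the parameters. Both dependences can be removed at the cost of a logarithm.

**Corollary 4.6.** *For each $\alpha,\beta\in[0,1/2]$, there are a single problem in $\mathcal P(\alpha,\beta)$ on $\ell^2$ and a starting point such that every admissible parameter sequence satisfies*
$$\limsup_{n\to\infty}\frac{r(u_n)\log n}{\Phi_n}>0.$$

*Proof.* Keep the branch and the value of $k$ from the preceding proof. Form the Hilbert direct sum of the rotation problem and the wedge problems with $\theta=2^{-j}$, $j\ge1$, replacing $o$ by $o/j$ in the $j$th wedge. Since $\sum j^{-2}<\infty$, the sum has a solution and belongs to $\mathcal P(\alpha,\beta)$. Start at $1$ in the rotation component and at $0$ in the others.

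Iteration (1.3) acts componentwise, and the residual is at least that of each component. If the rotation component is unbounded, we are done. Otherwise, (4.5) holds infinitely often. For such an $n$, choose $j$ with $\theta_n/2<2^{-j}\le\theta_n$. Then $j=O(\log n)$. By positive homogeneity and (4.6), $r(u_n)\ge2^{-j}/(4j)\ge\theta_n/(8j)$. □

*Remark 4.7.* Lemma 4.3 also shows that the known order $n^{-1/2}$ of (1.2) cannot be improved by any nonnegative sequences with $h_n+c_n<1$. Such a run is a run of (1.3) with $A=B=0$. Given $n$, take $Gu=\lambda(u-1)$ on $\mathbb R$, with $u_0=0$ and $\lambda=1/(1+2T_n)$. Induction gives $0\le u_j\le\lambda T_j$, so $r(u_n)\ge\lambda/2$. Unless the rotation iterates with $\gamma=0$ are unbounded, this exceeds $1/(2+20\sqrt n)$ infinitely often.

*Remark 4.8.* Theorem 4.5 excludes every guarantee of order $o(\Phi_n)$. It does not determine the smallest possible $E_N$ when the parameters are tuned to one prescribed index $N$.

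## 5. Affine Problems and Random Weights

Call a problem in $\mathcal P(0,0)$ *unconstrained affine* if $\mathcal C=\mathcal H$, $B=0$, and $G$ and $A$ are affine. Even here, $G$ and $A$ can cancel when their weights have a fixed ratio. We therefore switch randomly between two ratios.

Let $0<a<b<\min\{2a,1\}$ and $q\ge0$. Put
$$h_n=\tfrac14(n+1)^{-a},\qquad c_n=\tfrac14(n+1)^{-b},\qquad\nu_n=(n+1)^{-q}.$$
Let $\{\zeta_n\}$ be the Markov chain on $\{-1,1\}$ that starts from the uniform distribution and changes sign after step $n$ with probability $\nu_n/2$. Use (1.3) with
$$\delta_n=\tfrac12,\qquad\xi_n=2c_n,\qquad\varsigma_n=h_n(1+\zeta_n/2),\qquad\mu_n=2h_n(1-\zeta_n/2),\qquad\sigma_n=\tfrac12-\varsigma_n.\tag{5.1}$$

**Theorem 5.1.** *With the parameters (5.1), $\mathbb E\|u_n-x^\dagger\|^2\to0$ for every unconstrained affine problem and every $u_0$ if and only if*
$$2a-b<q<b.$$

In particular, independent signs, which correspond to $q=0$, fail. The failure of fast switching is the effect known in physics as motional narrowing, and the averaged equations (5.3) below are of the type used in that theory [7].

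*Proof.* Put $p=x^\dagger$ and $d_n=u_n-p$. Let $G'$ and $A'$ be the linear parts of $G$ and $A$, and put $M=G'+A'$ and $D=(G'-A')/2$. Then
$$d_{n+1}=(1-c_n)d_n-c_np-h_n(M+\zeta_nD)d_n.$$
The operators $M\pm D$ are monotone and have norm at most $2$. Since $h_n^2=o(c_n)$, for large $n$ the linear part of this recursion has squared norm at most $1-c_n$. Hence $\{d_n\}$ is bounded by a deterministic constant. Put
$$X_n=\mathbb E\|d_n\|^2,\qquad m_n=\mathbb Ed_n,\qquad w_n=\mathbb E(\zeta_nd_n),\qquad\tilde w_n=\mathbb E(\zeta_nd_{n+1}).$$
Taking expectations gives
$$X_{n+1}\le(1-c_n)X_n-2c_n\langle p,m_n\rangle+o(c_n)\tag{5.2}$$
and
$$\begin{aligned}m_{n+1}&=m_n-h_n(Mm_n+Dw_n)-c_n(m_n+p),\\ \tilde w_n&=w_n-h_n(Mw_n+Dm_n)-c_nw_n,\qquad w_{n+1}=(1-\nu_n)\tilde w_n.\end{aligned}\tag{5.3}$$

**Sufficiency.** The mapping $(m,w)\mapsto(Mm+Dw,Mw+Dm)$ is monotone, since it acts as $M\pm D$ on $m\pm w$. Consequently, $Y_n=\|m_n\|^2+\|w_n\|^2$ satisfies
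$$\nu_n\|\tilde w_n\|^2\le Y_n-Y_{n+1}+O(c_n).\tag{5.4}$$
The minimum-norm point $p$ is orthogonal to $\ker M\cap\ker D$. Given $\eta>0$, we can therefore choose $\phi,\psi\in\mathcal H$ with $\|p-M^*\phi-D^*\psi\|\le\eta$. Put $Z_n=\langle\phi,m_n\rangle+\langle\psi,w_n\rangle$. From (5.3) and $w_n=\tilde w_n+O(h_n)$, we get
$$h_n\langle M^*\phi+D^*\psi,m_n\rangle=Z_n-Z_{n+1}+O\big((h_n+\nu_n)\|\tilde w_n\|+c_n\big).$$
Multiply by $2\varepsilon_n$, where $\varepsilon_n=c_n/h_n\to0$. The assumption on $q$ gives
$$\frac{\varepsilon_n^2(h_n+\nu_n)^2}{\nu_n}\le2c_n\Big(\frac{c_n}{\nu_n}+\frac{c_n\nu_n}{h_n^2}\Big)=o(c_n).$$
By Young's inequality, the resulting error is at most $\eta\nu_n\|\tilde w_n\|^2+o(c_n)$.

Now use (5.2), (5.4) and $|\varepsilon_{n+1}-\varepsilon_n|=o(c_n)$. The sequence $U_n=X_n+\eta Y_n-2\varepsilon_nZ_n$ satisfies
$$U_{n+1}\le(1-c_n)U_n+K_2\eta c_n+o(c_n),$$
where $K_2$ is independent of $\eta$. Lemma 2.3 gives $\limsup X_n\le K_2\eta$. Since $\eta$ is arbitrary, $X_n\to0$.

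**Necessity.** Take $\mathcal H=\mathbb C$ and $p=1$.

If $q\le2a-b$, let $G'=i$ and $A'=-i$, so that $M=0$ and $D=i$. Suppose $X_n\to0$. Then $m_n\to0$. Since $q<1$, (5.3) shows that $\omega_n=\nu_n|w_n|/h_n$ satisfies
$$\omega_{n+1}\le(1-\nu_n/2)\omega_n+2\nu_n|m_n|$$
for large $n$. Thus $\omega_n\to0$, and $h_n|w_n|=o(h_n^2/\nu_n)=o(c_n)$. The first line of (5.3) becomes $m_{n+1}-m_n=-c_n(1+o(1))$. Since $\sum c_n=\infty$, this contradicts $m_n\to0$.

If $q\ge b$, let $G'=i/3$ and $A'=-i$. Whenever $\zeta_j=1$, the two operators cancel and $u_{j+1}=(1-c_j)u_j$. Put $n'=n+\lceil n^b\rceil$. With probability at least $1/4$, we have $\zeta_j=1$ for all $n\le j<n'$. On this event, $u_{n'}=(e^{-1/4}+o(1))u_n$. Hence $u_n$ does not converge to $1$ in probability. □

**Corollary 5.2.** *For every unconstrained affine problem and every $u_0$, some admissible parameter sequence gives $\liminf\|u_n-x^\dagger\|=0$. Thus the problem in Theorem 4.4 cannot be taken to be unconstrained affine.*

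*Proof.* Apply Theorem 5.1 with $q=a$, and pass to an almost surely convergent subsequence. □

## References

[1] R. E. Bruck, *A strongly convergent iterative solution of $0\in U(x)$ for a maximal monotone operator $U$ in Hilbert space*, J. Math. Anal. Appl., **48** (1974), 114–126.

[2] Y. Cai, W. Zheng, *Last-iterate convergence of anchored gradient descent*, preprint (2026).

[3] Z. Chen, *A unifying view of anchoring via operator-side Tikhonov regularization*, arXiv:2605.30905 (2026).

[4] C. E. Chidume, S. A. Mutangadura, *An example on the Mann iteration method for Lipschitz pseudocontractions*, Proc. Amer. Math. Soc., **129** (2001), 2359–2363.

[5] C. E. Chidume, H. Zegeye, *Approximate fixed point sequences and convergence theorems for Lipschitz pseudocontractive maps*, Proc. Amer. Math. Soc., **132** (2004), 831–840.

[6] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc., **44** (1974), 147–150.

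[7] R. Kubo, *Note on the stochastic theory of resonance absorption*, J. Phys. Soc. Japan, **9** (1954), 935–944.

[8] G. Marino, H. K. Xu, *Weak and strong convergence theorems for strict pseudo-contractions in Hilbert spaces*, J. Math. Anal. Appl., **329** (2007), 336–346.

[9] E. K. Ryu, K. Yuan, W. Yin, *ODE analysis of stochastic gradient methods with optimism and anchoring for minimax problems*, arXiv:1905.10899 (2019).

[10] S. Sabach, S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim., **27** (2017), 640–660.

[11] A. Surina et al., *An improved last-iterate convergence rate for anchored gradient descent ascent*, preprint (2026).

[12] S. Takahashi, W. Takahashi, M. Toyoda, *Strong convergence theorems for maximal monotone operators with nonlinear mappings in Hilbert spaces*, J. Optim. Theory Appl., **147** (2010), 27–41.

[13] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

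[14] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.

[15] X. Zhu, Z. Yao, A. Hamdi, *An algorithm approach to maximal monotone operators and pseudo-contractions*, J. Nonlinear Sci. Appl., **9** (2016), 2136–2148.
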